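# Random Rebalancing Does Not Bias Private Federated Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

RR-Cluster (Yang, Hu, Kim and Li, 2025) deliberately sends client updates to wrong clusters. It randomizes cluster identifiers for privacy, and then moves updates until every cluster has at least $B$ of them. This is believed to trade clustering bias for lower privacy noise. We ask how far the misrouted updates displace the limit of training, and show that they do not displace it. For independently sampled clients, the expected step is a descent direction for the exact non-private clustering objective, and it vanishes exactly at the stationary points of that objective. This holds for every finite level of identifier noise, every feasible $B$, and every way of filling small clusters that uses only the identifiers. We determine the rate of descent up to an absolute constant, and extend the result to sampling without replacement from large populations, including full participation. We deduce non-convex convergence from any initialization and exact recovery of separated clusters from a warm start, even when nearly a $1-1/k$ fraction of the updates is misrouted. Collapsed solutions also remain stationary. In a two-model example, recovery from collapse is certain from every start only in dimensions one and two.

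## 1 Introduction

Federated clustering trains $k$ models and lets each client use the one that fits its data best [2, 3]. Under client-level differential privacy (DP), small clusters are a problem, because their noise is averaged over few updates. Yang et al. [1] address this with RR-Cluster. The server adds noise to the cluster identifiers, and then tops up each small cluster to size $B$ with updates drawn from large ones.

Both steps misroute updates, and the analysis in [1] charges each misrouted update as an error. It requires the misassignment probability $\tau_{\rm mis}$ to be below $1/(4k)$. Its final error radius is at least of order $k\tau_{\rm mis}\Delta$, where $\Delta$ is the distance between clusters, however small the step size and however long the training. Strong identifier privacy is outside this analysis, since it makes the misassignment probability close to $1-1/k$.

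This suggests a question: *what does the algorithm converge to when many updates, or most of them, reach the wrong model?*

One would expect a blend of the cluster optima. The answer turns on a detail of Algorithm 2 in [1]: a client computes its update at the model that it prefers, before the update is rerouted. The proof in [1, Appendix B.2] instead evaluates each gradient at the model that receives it. We show that the second procedure is biased and the first is not. Our contributions are the following.

- We prove a two-sided descent inequality with absolute constants (Theorem 4.2). It needs no convexity, no separation, and no bound on the fraction of misrouted updates.
- We derive convergence guarantees with no error floor, including one at any fixed privacy budget (Sections 4.2 and 4.3).
- We show that the result fails if any of three features of the algorithm is changed, and we examine what rebalancing does to a collapsed model (Section 5).

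## 2 Related Works and Background

**Convergence of Clustering Algorithms.** The analysis of IFCA [2] uses a warm start to keep misassignments rare, and [1] adapts it to rebalancing. SR-FCA [4] removes the warm start with a different algorithm, which uses trimmed means against misassigned clients. Another line of work treats Lloyd's algorithm as gradient descent [5]. Dasgupta et al. [6] prove that online $k$-means converges to stationary points, and Ding et al. [7] obtain a rate for smooth non-convex losses with full gradients. We use the same quadratic upper bound on the objective as [6, 7]. In those works every gradient reaches its own model, so descent is immediate. Our contribution is to prove descent when it does not.

**Randomized Assignments.** The bias of randomized response is classically removed by inverting the channel [8]. For mixtures of experts with capacity limits, Kool et al. [9] obtain unbiased gradients by dropping and reweighting samples. The algorithm studied here makes no such correction. For sampling without replacement, we borrow the privacy blanket argument of Balle et al. [10].

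**Model Collapse.** Sinha and Chatterjee [11] show that greedy routing can starve a model permanently. They study recovery when redirected clients train the destination model. Random walks have been used to study a different phenomenon of the same name in recursive training [12].

**Definition 2.1** (Differential privacy [13]). A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr(\mathcal M(X)\in O)\le e^\varepsilon\Pr(\mathcal M(X')\in O)+\delta$ for all events $O$ and all datasets $X,X'$ that differ by replacing one client.

## 3 Federated Clustering with Misrouted Updates

### 3.1 Problem Formulation

Client $i$ has a differentiable loss $F_i:\mathbb R^d\to\mathbb R$, and $\mathbb E_i$ denotes the average over the client population. For $k\ge2$ models $\theta=(\theta_1,\dots,\theta_k)$, the objective of non-private IFCA is
$$\Phi(\theta)=\mathbb E_i\min_{j\in[k]}F_i(\theta_j).$$
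Let $c_i$ be the smallest minimizing index for client $i$, and let $g_i=\nabla F_i(\theta_{c_i})$, which we assume integrable. Define
$$\pi_j=\Pr\nolimits_i(c_i=j),\qquad G_j=\mathbb E_i[g_i\mathbf 1\{c_i=j\}],\qquad \bar g=\sum_jG_j .$$
For a finite population with no ties, $G_j=\nabla_{\theta_j}\Phi$. We call $\theta$ *stationary* if all $G_j$ vanish. These are the fixed points of non-private, full-participation IFCA.

### 3.2 The Algorithm

Fix a cohort size $m$, an integer $1\le B\le m/k$, and $p\in(0,1]$. We study RR-Cluster (IFCA) with one local gradient step.

> **Algorithm 1 (one round).**
> 1. Sample clients $I_1,\dots,I_m$. The client in slot $r$ computes $c_{I_r}$ and $g_{I_r}$.
> 2. Independently for each slot, set the label $a_r=c_{I_r}$ with probability $p$. Otherwise draw $a_r$ uniformly from $[k]$.
> 3. Rebalance the slots into a partition $S_1,\dots,S_k$.
> 4. With independent $\xi_j\sim\mathcal N(0,\sigma^2I_d)$, set
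> $$\theta_j^+=\theta_j-\gamma\hat u_j,\qquad \hat u_j=\frac1{|S_j|}\Big(\sum_{r\in S_j}g_{I_r}+\xi_j\Big).$$

Step 2 covers the identifier mechanism of [1], which takes the largest coordinate of a noisy one-hot vector. Under that mechanism the wrong labels are equally likely and the true label is strictly more likely, so $p>0$ at every finite noise level. As in the convergence analysis of [1], we assume that clipping is inactive.

**Definition 3.1** (Admissible rebalancing). Let $N_j$ be the number of slots with label $j$. A rule is *admissible* if it depends only on the labels and on fresh randomness, and satisfies two conditions.

- A cluster with $N_j\le B$ keeps all its slots and is filled to size exactly $B$.
- A cluster with $N_j>B$ receives nothing and keeps at least $B$ slots.

The random rule of [1] is admissible. Unless stated otherwise, our results hold for every admissible rule.

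### 3.3 Effects of Misrouting

At a stationary point, the gradients of the clients who prefer any given model average to zero. It is therefore plausible that rerouting them causes no drift. The difficulty lies away from stationary points. There a small cluster may be driven almost entirely by the gradients of other models. The matrix that mixes the gradients need not be symmetric or diagonally dominant, and it changes with $\theta$.

Two counting facts control this matrix. Let $\mu_j=\mathbb EN_j/B$. The slots labelled $j$ have expected total weight at most $\mu_j$ across all the averages. Slots with other labels have expected total weight at most $e^{-\mu_j}$ in average $j$. Since $e^{\mu}-1>\mu$, these facts force the mixing to be positive definite in a weighted inner product (Lemma A.2). No concentration is needed, so the argument applies even when $B=1$ and $m=k$.

## 4 Theoretical Analysis

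### 4.1 Descent Analysis

**Assumption 4.1.** Each round draws a fresh cohort by one of two schemes.

- **(S1)** The clients $I_1,\dots,I_m$ are independent draws from the population.
- **(S2)** They are a uniformly random ordered sample without replacement from $M$ clients, and either $p=1$ or $(1-p)^3(M-1)\ge1200k$. Full participation, $m=M$, is allowed.

Write $u_j=\mathbb E\hat u_j$ and $b=B/m$. Let $\nu_j=p\pi_j+(1-p)/k$ be the probability of label $j$. Define
$$D=\sum_j\langle G_j,u_j\rangle,\qquad \Gamma=\sum_j\frac{\|G_j\|^2}{\nu_j+2b},\qquad \Lambda=\|\bar g\|^2+p\,\Gamma .$$
The quantity $D$ is the expected first-order decrease of the objective per unit step. The quantity $\Gamma$ measures stationarity. For $p=1$ and $b=0$ it is the measure used in [7, Theorem 4.6], and in general
$$\Gamma\ge\sum_j\frac{\|G_j\|^2}{\pi_j+3/k}.\tag{1}$$

**Theorem 4.2.** For all losses, all $\theta$, all $p\in(0,1]$ and all $1\le B\le m/k$,
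$$\tfrac12\Lambda\le D\le5\Lambda\quad\text{under (S1)},\qquad\qquad \tfrac14\Lambda\le D\le6\Lambda\quad\text{under (S2)}.$$
In both cases, $u_1=\dots=u_k=0$ if and only if $\theta$ is stationary. The constant $\frac12$ cannot be increased.

The proof is in Appendix A. By the theorem, the population-wide gradient $\bar g$ contributes to descent at full strength, while identifier noise scales the cluster-specific term by $p$. Up to constants, rebalancing only adds $2b$ to the denominators.

The proof never uses that $g_i$ is a gradient. It therefore also applies to clipped or multi-step local updates, with $G_j$ defined from those updates. The equilibria are then those of IFCA with the same local procedure.

### 4.2 Convergence of RR-Cluster

**Assumption 4.3.** Each $F_i$ is nonnegative and $L$-smooth, with $\|\nabla F_i\|\le C$. Also $\Phi(\theta^0)\le\Phi_0$.

Define
$$\Sigma^2=\frac{3C^2}{B}+\frac{d\sigma^2}{B^2}\quad\text{under (S1)},\qquad\qquad \Sigma^2=C^2+\frac{d\sigma^2}{B^2}\quad\text{under (S2)}.$$

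**Theorem 4.4.** Let Assumptions 4.1 and 4.3 hold, and take $\gamma=\min\{1/(8L),\sqrt{2\Phi_0/(L\Sigma^2T)}\}$. From any initialization,
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\Lambda(\theta^t)\le\frac{32L\Phi_0}T+4\Sigma\sqrt{\frac{2L\Phi_0}T}.$$

We prove this in Appendix B.1. For separated clusters, the models themselves converge.

**Assumption 4.5.** The population consists of $k$ groups with masses $\rho_j\ge\rho>0$. The average loss $F^j$ of group $j$ is convex, is minimized at $\theta_j^*$, and is $\lambda$-strongly convex on the ball of radius $r_0$ around $\theta_j^*$. Whenever every model lies in its ball, each client in group $j$ prefers model $j$.

The last condition concerns only the clients' own preferences. It does not restrict the misrouting in Steps 2 and 3. Let
$$\Psi(\theta)=\sum_j\rho_j\big(F^j(\theta_j)-F^j(\theta_j^*)\big),\qquad h=\frac{\rho\lambda r_0^2}2,\qquad\alpha=\frac{p\lambda k\rho}8 .$$

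**Corollary 4.6.** Let Assumptions 4.1, 4.3 and 4.5 hold, and suppose $\Psi(\theta^0)<h$. Use step sizes $\gamma_t=2/(\alpha(t+t_0))$ with $t_0\ge16L/\alpha$. There is an event $\mathcal E$ of probability $1-O(1/t_0)$ on which $\theta^t\to\theta^*$ almost surely, and
$$\mathbb E[\Psi(\theta^t)\mathbf 1_{\mathcal E}]\le\frac{\max\{2L\Sigma^2/\alpha^2,\ t_0\Psi(\theta^0)\}}{t+t_0}.$$
The constant in $O(1/t_0)$ may depend on all parameters except $t_0$.

The proof is in Appendix B.2.

**Discussion of the Bias/Variance Tradeoff.** Neither bound has a bias term. After applying (1), the bound of Theorem 4.4 depends on $B$ only through $\Sigma$, so it is strongest at the largest feasible $B$. This does not imply that accuracy after a fixed number of rounds is monotone in $B$, since Theorem 4.2 shows that a larger $B$ can slow down small clusters.

### 4.3 Privacy Analysis

Let $0<\varepsilon\le1$ and $0<\delta<1$. Split $n$ clients into $T=\lfloor n/m\rfloor\ge1$ cohorts of size $m=kB$, use each cohort once, and clip gradients to norm $C$. Choose
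$$p=\frac{e^{\varepsilon/2}-1}{e^{\varepsilon/2}+k-1},\qquad\sigma=\frac{4C\sqrt{2\ln(2/\delta)}}{\varepsilon},\qquad B=\Big\lceil\Big(\frac{nd\ln(2/\delta)}{k\varepsilon^2}\Big)^{1/3}\Big\rceil .$$

**Corollary 4.7.** The sequence of all models, labels and partitions is $(\varepsilon,\delta)$-DP. If the clients are independent draws from a population satisfying Assumption 4.3, then with the step size of Theorem 4.4,
$$\frac1T\sum_{t<T}\mathbb E\Gamma(\theta^t)=O\left(\frac k\varepsilon\left[\sqrt{\frac kn}+\Big(\frac{k\sqrt{d\ln(2/\delta)}}{\varepsilon n}\Big)^{2/3}\right]\right),$$
where the constant depends only on $L$, $C$ and $\Phi_0$.

The proof is in Appendix B.3. The error tends to zero at every fixed budget, although each label is correct with probability at most $e^{\varepsilon/2}/k$. We do not claim that this rate is optimal among all private algorithms. A trusted server that neither randomizes nor reveals the assignments can avoid the leading factor $k/\varepsilon$.

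## 5 Diagnostic Analysis

**Changing the Algorithm.** Each of the following modifications invalidates Theorem 4.2.

**Proposition 5.1.** Assume (S1).

(a) Suppose gradients are evaluated at the receiving model. There is an instance with cluster optima $\pm1$ in which every zero of the expected step has both models in $[-p,p]$.

(b) Suppose rebalancing may inspect the gradients. The expected step can then be nonzero at a global minimizer of $\Phi$.

(c) Suppose the wrong labels need not be equally likely. Then $D<0$ can hold for every $B$ and every admissible rule, even though the true label is the most likely one.

Part (a) shows that the bias described in [1] is real for the recursion used in its proof. As $p\to0$, that recursion merges the two models.

**Model Collapse.** The experiments in [1] suggest that rebalancing mitigates collapse. By Theorem 4.2, however, a collapsed stationary point has zero expected step. An unused model can still move by random fluctuation, and the outcome depends on the dimension.

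**Proposition 5.2.** Take a finite population with $F_i(\theta)=\frac12\|\theta-x_i\|^2$ and $\|x_i\|\le1$. Assume (S1), $k=2$, $m=2B$, $\sigma>0$, a constant step $\gamma\in(0,1)$, and no clipping. Let $\tau$ be the first round in which some client of the population prefers model 2.

- If $d\le2$, then $\tau<\infty$ almost surely, from every initialization.
- If $d\ge3$, then $\Pr(\tau<\infty)\to0$ as $\|\theta_2^0\|\to\infty$ with $\theta_1^0$ fixed.

Both propositions are proved in Appendix C. The synthetic illustration of recovery in [1] has two trainable parameters. Its setting differs from ours, but Proposition 5.2 suggests caution in extrapolating from such low dimensions.

## 6 Conclusion

Identifier noise and random rebalancing change the speed of federated clustering, but they preserve its equilibria and its descent on the original objective. Two cases remain open. For sampling without replacement with $p<1$, we need a population of order $k/(1-p)^3$, and we do not know whether this is necessary. Our convergence rates also assume one local step and inactive clipping, although the descent inequality does not.

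## References

[1] X. Yang, S. Hu, S. Kim, T. Li. Differentially private federated clustering with random rebalancing. arXiv:2508.06183, 2025.

[2] A. Ghosh, J. Chung, D. Yin, K. Ramchandran. An efficient framework for clustered federated learning. NeurIPS, 2020.

[3] Y. Mansour, M. Mohri, J. Ro, A. T. Suresh. Three approaches for personalization with applications to federated learning. arXiv:2002.10619, 2020.

[4] Harshvardhan, A. Ghosh, A. Mazumdar. An improved algorithm for clustered federated learning. arXiv:2210.11538, 2022.

[5] L. Bottou, Y. Bengio. Convergence properties of the k-means algorithms. Advances in Neural Information Processing Systems 7, 1995.

[6] S. Dasgupta, G. Mahajan, G. So. Convergence of online k-means. arXiv:2202.10640, 2022.

[7] L. Ding, Z. Chen, X. Wang, W. Yin. Efficient algorithms for sum-of-minimum optimization. arXiv:2402.07070, 2024.

[8] S. L. Warner. Randomized response: a survey technique for eliminating evasive answer bias. JASA, 1965.

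[9] W. Kool, C. J. Maddison, A. Mnih. Unbiased gradient estimation with balanced assignments for mixtures of experts. arXiv:2109.11817, 2021.

[10] B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO, 2019.

[11] P. Sinha, S. Chatterjee. The dynamics of collapse and recovery in clustered federated learning. arXiv:2610.28565, 2026.

[12] S. Xu, H. He, G. Cheng. A probabilistic perspective on model collapse. arXiv:2505.13947, 2025.

[13] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.

[14] K. L. Chung, W. H. J. Fuchs. On the distribution of values of sums of random variables. Memoirs of the AMS 6, 1951.

## A Descent Analysis

### A.1 The Routing Matrix

Define
$$W_{ja}=\mathbb E\,\frac{|\{r\in S_j:a_r=a\}|}{|S_j|},\qquad \mu_j=\frac{\mathbb EN_j}{B}=\frac{\nu_j}b .$$

**Lemma A.1.** Under either sampling scheme, $\mathbb Ex^{N_j}\le e^{-m\nu_j(1-x)}$ for $x\in[0,1]$, with $0^0=1$. Moreover,
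$$\sum_aW_{ja}=1,\qquad\sum_jW_{ja}\le\mu_a,\qquad1-W_{jj}=\mathbb E(1-N_j/B)_+\le e^{-\mu_j}.$$

*Proof.* Let $Q_{jl}=p\mathbf 1\{j=l\}+(1-p)/k$. Given the cohort, the expectation of $x^{N_j}$ is $\prod_r\big(1-(1-x)Q_{j,c_{I_r}}\big)$. Under (S1) its mean is $(1-(1-x)\nu_j)^m$. Under (S2) its mean is at most this value, by Maclaurin's inequality. This proves the first claim.

The rows of $W$ sum to one by definition. Each slot has weight at most $1/B$, which gives the column bound. By admissibility, the fraction of $S_j$ with label $j$ is $\min\{1,N_j/B\}$. Finally, Bernoulli's inequality gives $(1-N_j/B)_+\le(1-1/B)^{N_j}$, and we apply the first claim with $x=1-1/B$. ∎

**Lemma A.2.** For any $y_1,\dots,y_k\in\mathbb R^d$, let
$$w_j=\sum_aW_{ja}y_a,\qquad V_j=\sum_aW_{ja}\|y_a-w_j\|^2,\qquad R_j=\frac{\nu_jV_j}{2+\mu_j}.$$
Then
$$2\sum_j\nu_j\langle y_j,w_j\rangle\ge\sum_j\big[(\nu_j+b)\|w_j\|^2+R_j\big],\qquad R_j\ge\frac{\nu_j^2}{2b}\|y_j-w_j\|^2.\tag{2}$$

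*Proof.* Let $\iota=1-W_{jj}$. We have $(1-\iota)(y_j-w_j)=-\sum_{a\ne j}W_{ja}(y_a-w_j)$. By Cauchy–Schwarz,
$$(1-\iota)^2\|y_j-w_j\|^2\le\iota\big(V_j-(1-\iota)\|y_j-w_j\|^2\big).$$
This rearranges to $(1-\iota)\|y_j-w_j\|^2\le\iota V_j$. Since $\iota\le e^{-\mu_j}$,
$$V_j\ge(e^{\mu_j}-1)\|y_j-w_j\|^2\ge\frac{\mu_j(2+\mu_j)}2\|y_j-w_j\|^2.\tag{3}$$
This gives the bound on $R_j$. Next, the column bound gives
$$\sum_j(\|w_j\|^2+V_j)=\sum_{j,a}W_{ja}\|y_a\|^2\le\sum_a\mu_a\|y_a\|^2 .$$
Using $2\langle y_j,w_j\rangle=\|y_j\|^2+\|w_j\|^2-\|y_j-w_j\|^2$, we obtain
$$2\sum_j\mu_j\langle y_j,w_j\rangle\ge\sum_j\big[(1+\mu_j)\|w_j\|^2+V_j-\mu_j\|y_j-w_j\|^2\big].$$
By (3), $V_j-\mu_j\|y_j-w_j\|^2\ge\mu_jV_j/(2+\mu_j)$. Multiplying by $b$ finishes the proof. ∎

### A.2 Proof of Theorem 4.2 under (S1)

Let $z_a=\mathbb E[g_{I_1}\mid a_1=a]$, with $z_a=\bar g$ if $\nu_a=0$. Then $\nu_az_a=pG_a+\frac{1-p}k\bar g$. Given the labels and the partition, slot $r$ has mean gradient $z_{a_r}$. Hence $u=Wz$.

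Put $y_a=z_a-\bar g$ and $w=Wy$. Then
$$\nu_jy_j=p(G_j-\pi_j\bar g),\qquad u_j=\bar g+w_j,\qquad D=\|\bar g\|^2+\sum_j\langle G_j,w_j\rangle.\tag{4}$$

**Lower bound.** By (4),
$$2pD=2p\|\bar g\|^2+2p\sum_j\pi_j\langle\bar g,w_j\rangle+2\sum_j\nu_j\langle y_j,w_j\rangle .$$
Apply (2), discard the terms $b\|w_j\|^2$, and split $\nu_j=p\pi_j+\frac{1-p}k$. Completing the squares $\|\bar g+w_j\|^2$ gives
$$2pD\ge p\|\bar g\|^2+\sum_j\Big[p\pi_j\|u_j\|^2+\frac{1-p}k\|w_j\|^2+R_j\Big].\tag{5}$$
Also by (4),
$$pG_j=p\pi_ju_j+\frac{1-p}kw_j+\nu_j(y_j-w_j).$$
Apply Cauchy–Schwarz with weights $p\pi_j$, $\frac{1-p}k$ and $2b$:
$$\frac{p^2\|G_j\|^2}{\nu_j+2b}\le p\pi_j\|u_j\|^2+\frac{1-p}k\|w_j\|^2+\frac{\nu_j^2}{2b}\|y_j-w_j\|^2.$$
By (2), the right side is at most the $j$-th bracket in (5). Thus $2pD\ge p\|\bar g\|^2+p^2\Gamma=p\Lambda$.

**Upper bound.** Put $s_j=\nu_j+2b$. For weights $\omega$, write $\|v\|_\omega^2=\sum_j\omega_j\|v_j\|^2$, so that $\Gamma=\|G\|_{1/s}^2$. By (2) and Cauchy–Schwarz,
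$$\tfrac12\|w\|_s^2\le2\sum_j\nu_j\langle y_j,w_j\rangle\le2\|\nu y\|_{1/s}\|w\|_s .$$
Since $s_j\ge p\pi_j$, we have $\sum_j\pi_j^2/s_j\le1/p$. Then (4) gives $\|\nu y\|_{1/s}\le p\sqrt\Gamma+\sqrt p\,\|\bar g\|$. Therefore
$$D\le\|\bar g\|^2+\sqrt\Gamma\,\|w\|_s\le\big(\|\bar g\|+2\sqrt{p\Gamma}\big)^2\le5\Lambda .$$

**Zeros and sharpness.** If $G=0$, then $z=0$ and $u=0$. If $u=0$, the lower bound forces $G=0$. Finally, let $p=1$ and let all clients prefer model 1, with $\bar g\ne0$. Then $D=\|\bar g\|^2$ and $\Lambda=\big(1+\frac1{1+2b}\big)\|\bar g\|^2$, so $D/\Lambda\to\frac12$ as $b\to0$. ∎

### A.3 Proof of Theorem 4.2 under (S2)

Now the other labels carry some information about the client in slot $r$. Define $z$ as above, and set
$$\eta_r=\mathbb E[g_{I_r}\mid a_1,\dots,a_m]-z_{a_r},\qquad X_j=\frac1{|S_j|}\sum_{r\in S_j}\eta_r,\qquad e_j=\mathbb EX_j .$$
Then $u=Wz+e$. The calculation in Appendix A.2 shows that $\sum_j\langle G_j,(Wz)_j\rangle$ lies in $[\Lambda/2,5\Lambda]$. It suffices to prove
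$$\|e\|_s\le\tfrac p4\sqrt\Gamma.\tag{6}$$
Indeed, (6) gives $|\sum_j\langle G_j,e_j\rangle|\le\Lambda/4$, and it gives $e=0$ when $G=0$.

If $p=1$, then given the labels, $I_r$ is uniform among the clients who prefer $a_r$. So $\eta_r=0$ and (6) holds. Assume from now on that $p<1$.

Let $H$ be the histogram of $a_2,\dots,a_m$. Its law given $I_1=i$ depends only on $l=c_i$, and we denote it by $P_l$.

**Lemma A.3.** Whenever $\pi_l,\pi_{l'}>0$,
$$\chi^2(P_l\|P_{l'})\le\kappa:=\frac{2kp^2}{(1-p)^2(M-1)}.$$

*Proof.* Let $l\ne l'$, and choose clients $i,i'$ with these preferences. Couple the cohorts given $I_1=i$ and $I_1=i'$ by exchanging $i$ and $i'$. With probability $\frac{m-1}{M-1}$, slots $2,\dots,m$ differ in exactly one client. Otherwise they agree.

When they differ, condition on the $m-2$ common clients and on which of them draw uniform labels in Step 2. The number $U$ of such clients is $\mathrm{Bin}(m-2,1-p)$. Subtract the labels of the other common clients, which are now fixed. There remains a histogram $H'$ of $U$ uniform labels and the label of the differing client.

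If that client prefers $l$, then $H'$ has density $f_l=1-p+pkH'_l/(U+1)$ relative to the uniform multinomial law with $U+1$ trials. Under this reference law, $\mathbb E(H'_l-H'_{l'})^2=2(U+1)/k$. Both densities are at least $1-p$, so the conditional divergence in either direction is at most
$$\frac{\mathbb E(f_l-f_{l'})^2}{1-p}=\frac{2kp^2}{(1-p)(U+1)}.$$
The lemma follows from $\mathbb E\frac1{U+1}\le\frac1{(m-1)(1-p)}$ and the joint convexity of $\chi^2$. ∎

**Bounding $\eta_1$.** Given $a_1=a$, the law of $H$ is $\bar P_a=\sum_l(Q_{al}\pi_l/\nu_a)P_l$. Here and below, sums run over $l$ with $\pi_l>0$. By Bayes' rule,
$$\eta_1=\sum_l\frac{Q_{al}G_l}{\nu_a}\Big(\frac{P_l(H)}{\bar P_a(H)}-1\Big).$$
Convexity gives $\chi^2(P_l\|\bar P_a)\le\kappa$. By Minkowski's inequality,
$$\mathbb E\|\eta_1\|^2\le\kappa\sum_a\frac1{\nu_a}\Big(p\|G_a\|+\frac{1-p}k\sum_l\|G_l\|\Big)^2\le\kappa\big(p+\sqrt{1-p}\big)^2\|G\|_{1/\nu}^2 .$$
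The last step uses the triangle inequality, $\sum_l\|G_l\|\le\|G\|_{1/\nu}$, and $\nu_a\ge(1-p)/k$. Now $p+\sqrt{1-p}\le\frac54$, and $b\le1/k$ implies $s_j/\nu_j\le3/(1-p)$. Hence
$$\mathbb E\|\eta_1\|^2\le\frac{75\,\kappa}{16(1-p)}\,\Gamma.\tag{7}$$

**Bounding $e$.** Let $N_j'=\max\{N_j,B\}$. By exchangeability, slots with equal labels have equal values of $\eta_r$. So if $N_j>B$, then $N_j'\|X_j\|^2=\sum_{r:a_r=j}\|\eta_r\|^2$. If $N_j\le B$, Jensen's inequality gives $N_j'\|X_j\|^2\le\sum_{r\in S_j}\|\eta_r\|^2$. Each slot is counted at most twice, so
$$\sum_j\mathbb E\big[N_j'\|X_j\|^2\big]\le2m\,\mathbb E\|\eta_1\|^2 .$$
By Lemma A.1,
$$\mathbb E\frac1{N_j'}\le\mathbb E\frac2{N_j+1}=2\int_0^1\mathbb Ex^{N_j}\,dx\le\frac2{m\nu_j}.$$
Together with $N_j'\ge mb$, this gives $s_j\mathbb E[1/N_j']\le4/m$. By Cauchy–Schwarz, $\|e_j\|^2\le\mathbb E[1/N_j']\,\mathbb E[N_j'\|X_j\|^2]$. Combining these bounds with (7) and (S2),
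$$\|e\|_s^2\le8\,\mathbb E\|\eta_1\|^2\le\frac{75kp^2}{(1-p)^3(M-1)}\,\Gamma\le\frac{p^2}{16}\,\Gamma .$$
This is (6). ∎

## B Convergence Analysis

### B.1 Proof of Theorem 4.4

Freeze the preferences at $\theta$, and define $\Phi_\theta(\theta')=\mathbb E_iF_i(\theta'_{c_i})$. Then $\Phi\le\Phi_\theta$, with equality at $\theta$. By smoothness,
$$\Phi_\theta(\theta^+)\le\Phi(\theta)-\gamma\sum_j\langle G_j,\hat u_j\rangle+\frac{L\gamma^2}2\sum_j\pi_j\|\hat u_j\|^2.\tag{8}$$
We claim that for $\gamma\le1/(8L)$,
$$\mathbb E\,\Phi_\theta(\theta^+)\le\Phi(\theta)-\frac\gamma4\Lambda+\frac{L\gamma^2}2\Sigma^2.\tag{9}$$

Under (S2), this follows from $D\ge\Lambda/4$ and $\mathbb E\|\hat u_j\|^2\le C^2+d\sigma^2/B^2$.

Under (S1), the gradients are independent given the labels and the partition. Take $V_j$ from Lemma A.2 with $y_a=z_a-\bar g$. Then
$$\mathbb E\|\hat u_j\|^2\le\sum_aW_{ja}\|z_a\|^2+\frac{C^2}B+\frac{d\sigma^2}{B^2}=\|u_j\|^2+V_j+\frac{C^2}B+\frac{d\sigma^2}{B^2}.$$

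**Clusters with $\mu_j\le2$.** For these, $R_j\ge p\pi_jV_j/4$. So (5) gives
$$\sum_j\pi_j\|u_j\|^2+\sum_{j:\mu_j\le2}\pi_jV_j\le8D .$$

**Clusters with $\mu_j>2$.** Apply $(x-v)_+\le x^2/(4v)$ with $x=\mathbb EN_j-N_j$ and $v=\mathbb EN_j-B>0$. Since $\operatorname{Var}N_j\le B\mu_j$,
$$1-W_{jj}\le\frac{\mu_j}{4B(\mu_j-1)}\le\frac1{2B}.$$
Hence $V_j\le\sum_aW_{ja}\|z_a-z_j\|^2\le4C^2(1-W_{jj})\le2C^2/B$.

Together, the two cases give $\sum_j\pi_j\mathbb E\|\hat u_j\|^2\le8D+\Sigma^2$. Substitute this into (8), and use $4L\gamma\le\frac12$ and $D\ge\Lambda/2$. This proves (9).

Summing (9) over the rounds yields
$$\frac1T\sum_{t<T}\mathbb E\Lambda(\theta^t)\le\frac{4\Phi_0}{\gamma T}+2L\gamma\Sigma^2 .$$
The stated choice of $\gamma$ completes the proof. ∎

### B.2 Proof of Corollary 4.6

Write $\Psi_t=\Psi(\theta^t)$, and let $\tau$ be the first time that $\Psi_t\ge h$. By convexity, a model outside its ball contributes at least $h$ to $\Psi$. So for $t<\tau$ all models lie in their balls. Then $\pi_j=\rho_j$, $G_j=\rho_j\nabla F^j(\theta_j^t)$, and $\Phi_{\theta^t}-\Psi$ is a constant function. By (1), $k\rho\le1$ and strong convexity,
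$$\Gamma\ge\frac{k\rho}4\sum_j\rho_j\|\nabla F^j(\theta_j^t)\|^2\ge\frac{\lambda k\rho}2\Psi_t .$$
Thus $\Lambda/4\ge\alpha\Psi_t$. With $A=2L\Sigma^2/\alpha^2$, inequality (9) gives, on $\{t<\tau\}$,
$$\mathbb E[\Psi_{t+1}\mid\theta^0,\dots,\theta^t]\le\Big(1-\frac2{t+t_0}\Big)\Psi_t+\frac A{(t+t_0)^2}.\tag{10}$$
Note that $t_0>2$, since $\alpha\le L/8$. Induction, using $(x-1)/x^2\le1/(x+1)$, shows that
$$\mathbb E[\Psi_t\mathbf 1\{\tau>t\}]\le\frac{\max\{A,t_0\Psi_0\}}{t+t_0}.$$

Set $\mathcal E=\{\tau=\infty\}$. By (10), $\Psi_{t\wedge\tau}+\sum_{t'\ge t}A/(t'+t_0)^2$ is a nonnegative supermartingale, so it converges almost surely. By Fatou's lemma, $\Psi_t\to0$ almost surely on $\mathcal E$. Hence $\theta^t\to\theta^*$ there.

It remains to bound $\Pr(\tau<\infty)$. Let $K=C^2+d\sigma^2/B^2$ and $Z=\sum_t\gamma_t^2\le4/(\alpha^2(t_0-1))$. By (8) and $D\ge0$, the increase $\Psi_{t\wedge\tau}-\Psi_0$ is at most the sum of two processes stopped at $\tau$.

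- The first is a martingale with increments $-\gamma_t\sum_j\langle G_j,\hat u_j-u_j\rangle$. Its variance is at most $C^2KZ$, because $\sum_j\|G_j\|\le C$.
- The second is the sum of the nonnegative quadratic terms in (8). Its expectation is at most $LKZ/2$.

If $\tau<\infty$, one of them reaches $(h-\Psi_0)/2$. The inequalities of Doob and Markov give
$$\Pr(\tau<\infty)\le\frac{4C^2KZ}{(h-\Psi_0)^2}+\frac{LKZ}{h-\Psi_0}=O(1/t_0).\qquad∎$$

### B.3 Proof of Corollary 4.7

Each client is used in at most one round. Given the earlier outputs, its label is $\varepsilon/2$-DP, because the likelihood ratio is at most $1+kp/(1-p)=e^{\varepsilon/2}$. The partition is a post-processing of the labels. Given the partition, replacing the client changes one sum by at most $2C$ and changes no denominator.

For $\varepsilon'<1$, Gaussian noise with $\sigma>\Delta_2\sqrt{2\ln(1.25/\delta)}/\varepsilon'$ makes a query of $\ell_2$-sensitivity $\Delta_2$ satisfy $(\varepsilon',\delta)$-DP [13, Theorem A.1]. So the noisy sums are $(\varepsilon/2,\delta)$-DP, and composition proves the privacy claim.

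Each cohort is independent of the current models, so (S1) holds. Since $T\ge n/(2kB)$, Theorem 4.4 bounds the average of $\mathbb E\Lambda$ by
$$O\Big(\frac{kB}n+\sqrt{\frac kn}+\sqrt{\frac{kd\ln(2/\delta)}{\varepsilon^2nB}}\Big).$$
Our choice of $B$ balances the first and third terms. Finally, $\Gamma\le\Lambda/p$ and $p\ge\varepsilon/(3k)$. ∎

## C Proofs for the Diagnostic Analysis

### C.1 Proof of Proposition 5.1

All three examples have $d=1$ and $F_i(\theta)=\frac12(\theta-x_i)^2$.

**(a)** Let $k=2$, and let $x_i=\pm1$ with equal probability. The modified expected step is
$$u_j=\theta_j-\sum_aW_{ja}\,\mathbb E[x_{I_1}\mid a_1=a].$$
The conditional means are $\pm p$ if the two groups prefer different models, and $0$ otherwise. Thus $u_j=0$ implies $|\theta_j|\le p$.

**(b)** Let $k=m=2$ and $B=1$, with $x_i$ uniform on $\{-11,-9,9,11\}$. At the global minimizer $\theta=(-10,10)$, the two gradients are independent uniform signs, independent of the labels. The labels coincide with probability $\frac12$. In that case, give the smaller gradient to model 1 and the other to model 2. The smaller gradient has mean $-\frac12$, so $u_1=-\frac14$.

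**(c)** Let $k=4$. Let the label differ from the preference by $0,1,2,3$ modulo 4 with probabilities $0.35,\,0.3,\,0.05,\,0.3$. Take four equally likely points $x_j=10j$, and models $\theta_j=x_j+(-1)^j$. The labels are uniform, $G_j=(-1)^j/4$, and
$$z_j=4(0.35-0.3+0.05-0.3)\,G_j=-0.8\,G_j .$$
Lemmas A.1 and A.2 hold for any independent labels with common law $\nu$. Apply (2) with $y=G\neq0$. Its right side cannot vanish, since that would force $w=0$ and $y=w$. Hence $D=-0.8\sum_jG_j(WG)_j<0$. ∎

### C.2 Proof of Proposition 5.2

Consider the auxiliary process in which every client is forced to choose model 1. It agrees with the algorithm up to time $\tau$. Its labels are independent of the sampled clients, and $|S_1|=|S_2|=B$. Writing $Y_t=\theta_2^t-\theta_1^t$, we have
$$\theta_1^{t+1}=(1-\gamma)\theta_1^t+\gamma\zeta_1^t,\qquad\theta_2^{t+1}=(1-\gamma)\theta_1^t+Y_t+\gamma\zeta_2^t .$$
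The $\zeta_j^t$ are i.i.d. Each is an average of $B$ population points plus independent $\mathcal N(0,\sigma^2I_d/B^2)$ noise. So $Y_t$ is a random walk with steps $\gamma(\zeta_2^t-\zeta_1^t)$. The steps are centered, and have finite variance and a positive density.

**Case $d\le2$.** By the Chung–Fuchs theorem [14], such a walk almost surely visits every open ball infinitely often. Fix a population point $x$. Let $E_t$ be the event that $\theta_2^{t+1}$ is strictly closer to $x$ than $\theta_1^{t+1}$ is.

If $Y_t$ were zero, $E_t$ would have conditional probability $\frac12$ by symmetry. A nonzero $Y_t$ shifts a Gaussian of variance $v=\gamma^2\sigma^2/B^2$ per coordinate. The corresponding likelihood ratio has second moment $e^{\|Y_t\|^2/v}$. By Cauchy–Schwarz,
$$\Pr(E_t\mid\theta^0,\dots,\theta^t)\ge\tfrac14e^{-\|Y_t\|^2/v}.$$
These probabilities almost surely have infinite sum. By the conditional Borel–Cantelli lemma, some $E_t$ occurs, and so $\tau<\infty$.

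**Case $d\ge3$.** If $\tau=t$, the triangle inequality gives $\|Y_t\|\le2(\|\theta_1^t\|+1)$. For $t\ge1$, this requires $\|\theta_1^t\|>t^{1/10}$ or $\|Y_t\|\le4t^{1/10}$.

The vector $\theta_1^t$ is a convex combination of $\theta_1^0$ and the earlier $\zeta_1^{t'}$. Its twentieth moment is therefore bounded in $t$, and the first event has probability $O(t^{-2})$. The Gaussian component of $Y_t$ bounds its density by $O(t^{-d/2})$, so the second event has probability $O(t^{-2d/5})$.

Both bounds are summable and do not depend on $\theta_2^0$. For each fixed $t$, the probability that $\|Y_t\|\le2(\|\theta_1^t\|+1)$ tends to zero as $\|\theta_2^0\|\to\infty$. Dominated convergence gives $\Pr(\tau<\infty)\to0$. ∎
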